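\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Var}{Var}
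\DeclareMathOperator{\arsinh}{arsinh}

\title{Training Deep Transformers on Long Contexts:\\
A $\log^2N$ Threshold in the Number of Heads\\
and Bad Local Minima of the Mean-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Langevin training, with fixed weight decay, of an infinitely deep softmax transformer with $H$ heads acting on $N$ independent tokens. We show that the joint limit $N,H\to\infty$ has a phase transition at $H\asymp\log^2N$. Below this threshold, the trained network is described by the token mean-field equation at every training time. Above it, the description can fail completely.

For a finite vocabulary and balanced labels that depend on the fluctuations of the token frequencies, such as majority, we determine the behavior of training on both sides. Below the threshold the label is never learned. Above it, for small weight decay, the risk stays at chance level for a time exponential in $H$, and is close to zero after another time exponential in $H$. The learning time at the best choice of $H$ is therefore $N^{\Theta(\log N)}$. With infinitely many heads, the free energy has a local minimizer at chance level although its infimum is close to zero, and descent from the Gaussian initialization remains at chance level forever. This answers the question of Liu and Herty whether depth can create bad local minima in their model, and shows that its token and head limits do not commute for trained networks.
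\end{abstract}

\section{Introduction}

The mean-field description of a transformer involves two populations. The $N$ tokens of an input are replaced by a measure that is transported through the layers. The $H$ attention heads are replaced by a measure that evolves during training. Liu and Herty \cite{LH} combined the two in a single system. They obtained global convergence of training for one attention layer and local convergence for the deep model, and they left two questions open. Does training of the deep model converge globally, or can depth create bad local minima? And what happens when $N$ and $H$ grow together?

The two questions are decided by the same mechanism. A head consists of three matrices. Weight decay controls the \emph{second} moment of the head distribution, whereas the Lipschitz constant of the velocity field is a \emph{third} moment. With $H$ heads and a bounded second moment, the third moment can be of order $\sqrt H$. Depth exponentiates this number, and $e^{\sqrt H}$ compensates a sampling error $N^{-1/2}$ when $H\asymp\log^2N$. We prove that this gain can be attained, that it can be converted into an output of order one, and that training finds it, but only after crossing a barrier of height proportional to $H$.

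In the main theorem the tokens are drawn independently from a finite vocabulary. The label is a balanced $\pm1$-valued function of the normalized fluctuation of their frequencies (Assumption~\ref{ass:vocab}). The simplest case is the majority of $N$ fair bits, with embedding dimension five. The quadratic risk $\cL_N$ is normalized so that chance level is $\frac12$. We write $\bth_s$ for the heads at time $s$ of Langevin training from the standard Gaussian, $\lambda$ for the strength of both weight decay and noise, and $\cF_N$ for the free energy of the model with infinitely many heads. Section~\ref{sec:model} contains the definitions.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:vocab} hold and let $\varepsilon\in(0,\frac14)$. There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, there are constants $\kappa_-,\kappa_+,c,C>0$ for which the following statements hold for all large $N$.
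\begin{enumerate}[label=(\roman*)]
\item If $H\le\kappa_-\log^2N$, then $\PP\big(\cL_N(\bth_s)\ge\frac12-\varepsilon\big)\ge1-\varepsilon$ for every $s\ge0$.
\item If $H\ge\kappa_-\log^2N$, then $\PP\big(\cL_N(\bth_s)\ge\frac12-\varepsilon\text{ for all }s\le e^{cH}\big)\ge1-\varepsilon$.
\item If $H\ge\kappa_+\log^2N$, then $\PP\big(\cL_N(\bth_s)\le\varepsilon\big)\ge1-\varepsilon$ for every $s\ge e^{CH}$.
\item Let $H=\infty$, and let the parameter domain $\Theta$ be any closed centered ball of radius at least $C\log N$. Then $\inf\cF_N\le\varepsilon$, but $\cF_N$ has a $\Wass_2$-local minimizer with risk at least $\frac12-\varepsilon$. The risk also stays at least $\frac12-\varepsilon$ along every continuous curve that starts from the Gaussian conditioned on $\Theta$ and does not increase $\cF_N$.
\end{enumerate}
\end{theorem}

Thus too few heads never learn the label, and neither do infinitely many. The learning time is shortest, up to constants in the exponent, at $H\asymp\log^2N$. A network that obeys the token mean-field limit cannot beat chance on these labels, so (iii) also says that the trained network is not described by that limit. The regularization $\lambda$ is fixed throughout.

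The proof consists of four parts:
\begin{enumerate}
\item A \emph{token mean-field limit that is uniform in training time} when $H\le\kappa_-\log^2N$. It holds for general token distributions and labels (Section~\ref{sec:sub}).
\item A network of bounded norm with $O(\log^2N)$ heads that \emph{amplifies and classifies} the sampling fluctuations, and does so stably (Section~\ref{sec:amp}).
\item A lower bound $e^{-O(H)}$ on the \emph{Gaussian measure} of the networks with small risk, although each of them resolves signals of size $N^{-1/2}$ (Section~\ref{sec:volume}).
\item A \emph{free-energy barrier} around the initialization that is uniform in $N$ and $H$, and matching exponential bounds on the time needed to cross it (Section~\ref{sec:training}).
\end{enumerate}

\subsection{Related work}
The token mean-field equation goes back to \cite{sander,glpr}. For \emph{fixed} weights, Lipschitz bounds are given in \cite{castin}, rates in $N$ in \cite{bohbot,LH}, and a central limit theorem in \cite{clt}. Gibson and Reisinger \cite{gibson} prove a large-head limit with constants independent of $N$, for a fixed number of steps of AdamW, which keeps the weights in a compact set. They also note that the growth of attention in its parameters exceeds what an $\ell^2$ penalty controls, and that its $\Wass_\infty$-Lipschitz constant is not exponential. Lemma~\ref{lem:stab} is a variant of the latter estimate. That weight decay charges only the first power of $K^\top Q$ is emphasized in \cite{kobayashi}. The logarithmic scalings of \cite{chiang,chen} concern the size of the attention logits, and the insensitivity of a fixed softmax network to individual tokens is due to Hahn \cite{hahn}. We know of no earlier threshold relating $H$ to $N$ for trained networks.

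Mean-field Langevin training converges globally when the risk is convex in the parameter distribution \cite{hu,nitanda}. For deep models, convergence is known under strong regularization \cite{jabir}, from a small initial loss \cite{barboni,LH}, or to a critical point \cite{isobe}. Daudin and Delarue \cite{daudin} prove a generic Polyak--{\L}ojasiewicz inequality near the global minimizer. Theorem~\ref{thm:main}(iv) shows that for the model of \cite{LH} no unconditional global result is possible.

We borrow three classical ideas. Vanishing noise can select among the solutions of a non-Lipschitz equation \cite{bafico}. Free-energy wells produce exponentially long waiting times \cite{dawson,bgj}. Relaxation can be bounded by combining bounded perturbations \cite{holley} with weak Poincar\'e inequalities \cite{rockner}.

\section{The Model: Tokens, Heads and Training}\label{sec:model}

We use the attention-only model of \cite{LH}, in which all layers share one head distribution. The depth interval is $[0,1]$, and $|\cdot|$ is the Euclidean or Frobenius norm.

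\subsection{Forward dynamics}
A head is a triple $\theta=(Q,K,V)\in\R^p$ of $d\times d$ matrices, so $p=3d^2$. For a head distribution $\rho$, set
\[
A(x,\mu,\theta)=\frac{\int e^{\langle Qx,Kx'\rangle/\sqrt d}\,Vx'\,d\mu(x')}{\int e^{\langle Qx,Kx'\rangle/\sqrt d}\,d\mu(x')},
\qquad V_{\rho,\mu}(x)=\int A(x,\mu,\theta)\,d\rho(\theta).
\]
The token distribution evolves by
\begin{equation}\label{eq:forward}
\partial_t\mu_t+\nabla\cdot(\mu_tV_{\rho,\mu_t})=0 .
\end{equation}
The output for the initial datum $\mu$ is $m_\rho(\mu)=\int x\,d\mu_1(x)$. We call $\cE(\rho)=\int|\theta|^2d\rho$ the \emph{energy} of $\rho$. A network $\bth=(\theta_1,\dots,\theta_H)$ is identified with $\frac1H\sum_h\delta_{\theta_h}$.

\subsection{Risk}
An input consists of $N$ independent tokens with law $\mu_0$ and empirical measure $\mu_0^N$. It comes with a label $y_N\in\R^d$. The risk and its token mean-field approximation are
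\[
\cL_N(\rho)=\tfrac12\E\,|m_\rho(\mu_0^N)-y_N|^2,\qquad
\bar\cL_N(\rho)=\tfrac12\E\,|m_\rho(\mu_0)-y_N|^2 .
\]
Since $m_\rho(\mu_0)$ is deterministic, $\bar\cL_N$ is never below chance level:
\begin{equation}\label{eq:chance}
\bar\cL_N(\rho)\ge\ell_N:=\tfrac12\E\,|y_N-\E y_N|^2 .
\end{equation}

\subsection{Training dynamics}
Let $\gamma$ be the standard Gaussian on $\R^p$ and let $\gamma_H=\gamma^{\otimes H}$. Training is the diffusion
\begin{equation}\label{eq:langevin}
d\bth_s=-H\nabla\cL_N(\bth_s)\,ds-\lambda\bth_s\,ds+\sqrt{2\lambda}\,d\mathsf B_s,\qquad\bth_0\sim\gamma_H,
\end{equation}
where $\mathsf B$ is a Brownian motion in $\R^{pH}$. Its counterpart for $H=\infty$ is the Wasserstein gradient flow of
\[
\cF_N(\rho)=\cL_N(\rho)+\lambda\KL(\rho),\qquad\KL(\rho)=\int\log\frac{d\rho}{d\gamma}\,d\rho .
\]
Up to a constant, $\cF_N$ is the free energy of \cite{LH} with equal Tikhonov and entropic coefficients.

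We use the following standard facts \cite[Ch.~3]{bgl}, \cite[Thm.~11.8]{grigoryan}. Replace $\cL_N$ in \eqref{eq:langevin} by any smooth $U\ge0$. The diffusion is then symmetric with respect to $e^{-HU/\lambda}\gamma_H$. As this measure is finite, the diffusion does not explode and the measure is invariant. We also record that, since $\int e^{|\theta|^2/4}d\gamma\le e^p$,
\begin{equation}\label{eq:tail}
\gamma_H(\cE>E)\le e^{-(E/4-p)H}.
\end{equation}
In particular, $\gamma_H(\cE>E_1)\le e^{-H}$ for $E_1:=4(p+1)$.

\section{Assumptions and A Priori Estimates}

\begin{assumption}[General data]\label{ass:gen}
The tokens and labels are bounded by a constant $R_0$ independent of $N$. There are $c_0>0$ and $d_0\ge0$ such that $\mu_0(B(x,r))\ge c_0r^{d_0}$ for all $x\in\Supp\mu_0$ and $0<r\le1$.
\end{assumption}

This covers finitely supported laws, and densities bounded below on a compact manifold or convex body. We set $r_N=N^{-1/(2d_0+4)}$.

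\begin{assumption}[Finite vocabulary and fluctuation labels]\label{ass:vocab}
Let $k\ge2$, $d\ge2k+1$ and $\mu_0=\sum_{i\le k}q_i^0\delta_{e_i}$ with all $q^0_i>0$. Write $\mu_0^N=\sum_iq_i\delta_{e_i}$ and
\[
\xi=\sqrt N\,(q-q^0)\in\Xi:=\Big\{\xi\in\R^k:\sum_i\xi_i=0\Big\}.
\]
Let $\xi_\infty$ be the Gaussian limit of $\xi$. The label is
\[
y_N=\sum_iq_i^0e_i+g(\xi)\,e_d,
\]
where $g:\Xi\to\{-1,1\}$ is Borel, continuous almost everywhere, and satisfies $\E g(\xi_\infty)=0$.
\end{assumption}

Assumption~\ref{ass:vocab} implies Assumption~\ref{ass:gen} with $d_0=0$, and gives $\ell_N\to\frac12$. Majority corresponds to $k=2$, $q^0=(\frac12,\frac12)$ and $g=\operatorname{sign}\xi_1$, with ties broken arbitrarily.

The regularity of the velocity field is measured by
\[
\omega_\Delta(\theta)=|V|\min\{1,(1+|Q||K|)\Delta\},\qquad\Omega_\rho(\Delta)=\int\omega_\Delta\,d\rho .
\]
Since $\min\{1,t\}\le\sqrt t$, we have the two bounds
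\begin{equation}\label{eq:two}
\omega_\Delta(\theta)\le\Delta\,(|\theta|+|\theta|^3),\qquad
\omega_\Delta(\theta)\le\sqrt\Delta\,(1+|\theta|^2).
\end{equation}

\begin{lemma}[Stability under moving and reweighting tokens]\label{lem:stab}
Let $\mathsf P$ and $\mathsf P'=e^\phi\mathsf P$ be probability measures, and let $X,X'$ be $\R^d$-valued maps bounded by $R$. If $\|X-X'\|_\infty+\|\phi\|_\infty\le\Delta$, then almost everywhere
\[
|A(X,X_\#\mathsf P,\theta)-A(X',X'_\#\mathsf P',\theta)|\le C_R\,\omega_\Delta(\theta).
\]
\end{lemma}

\begin{proof}
Fix the query point. The two outputs are $V\int X\,d\nu_0$ and $V\int X'\,d\nu_1$, where the attention weights $\nu_0,\nu_1$ are probability measures with $\nu_1\propto e^\psi\nu_0$ and
\[
\|\psi\|_\infty\le2R|Q||K|\,\|X-X'\|_\infty+\|\phi\|_\infty .
\]
Let $\nu_\tau\propto e^{\tau\psi}\nu_0$. The derivative of $\int X'd\nu_\tau$ is the covariance of $X'$ and $\psi$ under $\nu_\tau$, which has norm at most $R\|\psi\|_\infty$. The outputs therefore differ by at most $|V|(\|X-X'\|_\infty+R\|\psi\|_\infty)$. They also differ by at most $2R|V|$.
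\end{proof}

Let $\Prob_3$ denote the head distributions with finite third moment. For $\rho\in\Prob_3$, the lemma with $\phi=0$ shows that the characteristic equation of \eqref{eq:forward} is a locally Lipschitz ODE in $L^\infty$. Since $|A(x,\mu,\theta)|\le|V|\sup_{\Supp\mu}|x'|$, its solution is global, and
\begin{equation}\label{eq:confine}
\text{all tokens and outputs have norm at most }R_0\,e^{\sqrt{\cE(\rho)}}.
\end{equation}

\begin{lemma}[Propagation of the sampling error]\label{lem:sampling}
Let Assumption~\ref{ass:gen} hold and let $E>0$. There is a constant $C$, independent of $N$, such that every $\rho\in\Prob_3$ with $\cE(\rho)\le E$ satisfies
\[
\operatorname{err}_N(\rho):=\E\,|m_\rho(\mu_0^N)-m_\rho(\mu_0)|+|\cL_N(\rho)-\bar\cL_N(\rho)|\le C\,D(1),
\]
where $\dot D=C\,\Omega_\rho(D)$ and $D(0)=3r_N$.
\end{lemma}

\begin{proof}
Put $r=r_N$. Partition $\Supp\mu_0$ into the Voronoi cells $S_j$ of a maximal $r$-separated subset. Each cell has diameter at most $2r$ and mass at least $c_0(r/2)^{d_0}$. By Chebyshev's inequality and a union bound, the event
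\[
\Big|\frac{\mu_0^N(S_j)}{\mu_0(S_j)}-1\Big|\le\frac r2\quad\text{for all }j
\]
fails with probability at most $CN^{-1}r^{-2-2d_0}=Cr^2$. On this event define
\[
\mathsf P=\sum_j\mu_0(S_j)\;\mu_0(\cdot\,|S_j)\otimes\mu_0^N(\cdot\,|S_j),
\qquad\phi=\log\frac{\mu_0^N(S_j)}{\mu_0(S_j)}\ \text{ on }S_j\times S_j .
\]
The first coordinate $X_0$ has law $\mu_0$ under $\mathsf P$, and the second coordinate $X_0'$ has law $\mu_0^N$ under $e^\phi\mathsf P$. Moreover $|X_0-X_0'|\le2r$ and $|\phi|\le r$.

Move $X_0$ and $X_0'$ along the characteristics of their respective solutions, and let $\Delta(t)=\|X_t-X_t'\|_\infty+r$. By Lemma~\ref{lem:stab} and \eqref{eq:confine},
\[
\Delta(t)\le3r+C\int_0^t\Omega_\rho(\Delta(t'))\,dt' .
\]
Since $\Omega_\rho$ is nondecreasing and Lipschitz, $\Delta\le D$. The outputs $\int X_1\,d\mathsf P$ and $\int X_1'e^\phi d\mathsf P$ then differ by at most $CD(1)$. The exceptional event contributes at most $Cr^2\le CD(1)$. The bound on the risks follows because outputs and labels are bounded.
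\end{proof}

\section{The Token Mean-Field Limit Along Training}\label{sec:sub}

\begin{theorem}[Mean-field limit at all training times]\label{thm:sub}
Let Assumption~\ref{ass:gen} hold.
\begin{enumerate}[label=(\alph*)]
\item For every $E$ there is $C$ such that every network with $H$ heads and energy at most $E$ satisfies $\operatorname{err}_N(\bth)\le r_Ne^{C\sqrt H}$.
\item For all $\lambda,\varepsilon>0$ there is $\kappa_->0$ such that, for all $H\le\kappa_-\log^2N$ and all $s\ge0$,
\[
\PP\big(\operatorname{err}_N(\bth_s)\le\sqrt{r_N}\big)\ge1-\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each head satisfies $|\theta_h|\le\sqrt{EH}$. Hence \eqref{eq:two} gives $\Omega_\bth(\Delta)\le(\sqrt E+E^{3/2}\sqrt H)\Delta$. Apply Lemma~\ref{lem:sampling}.

(b) Let $E_0=2p/\varepsilon$, so that $\gamma_H(\cE>E_0)\le\varepsilon/2$. By \eqref{eq:confine}, the risk is bounded on $\{\cE\le E_0\}$ by a constant $C_0$ independent of $N$ and $H$. The invariant measure $\hat\pi=e^{-H\cL_N/\lambda}\gamma_H$ thus satisfies
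\[
\one_{\{\cE\le E_0\}}\gamma_H\le e^{C_0H/\lambda}\hat\pi,\qquad\hat\pi\le\gamma_H .
\]
By invariance and \eqref{eq:tail},
\[
\PP(\cE(\bth_s)>E)\le\frac\varepsilon2+e^{(C_0/\lambda+p-E/4)H}.
\]
This is at most $\varepsilon$ for some $E$ independent of $N$, $H$ and $s$. Apply (a), and choose $\kappa_-$ so that $C\sqrt{\kappa_-}\le1/(4d_0+8)$.
\end{proof}

\begin{remark}[The roles of depth and of the factorization]\label{rem:roles}
For the single layer $x\mapsto x+V_{\rho,\mu}(x)$, the same coupling and the second bound in \eqref{eq:two} give an error $O(\sqrt{r_N})$ at bounded energy, for every $H$. If instead the product $K^\top Q$ is treated as one parameter and its square is penalized, then $\Omega_\rho(\Delta)\le C\Delta$ at bounded energy, and again no restriction on $H$ arises. The threshold requires both depth and separate queries and keys.
\end{remark}

\section{Amplification of the Token Fluctuations}\label{sec:amp}

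Assumption~\ref{ass:vocab} is in force in this section and the next. Equal tokens remain equal, so the token distribution has the form $\sum_{i\le k}q_i\delta_{x_i(t)}$. With $X=(x_1,\dots,x_k)$, we write the forward pass as
\[
\dot X=\cV_\rho(X,q),\qquad X(0)=X^0=(e_1,\dots,e_k).
\]
The output is $\sum_iq_ix_i(1)$. We split each token as $x=(u,w)$, where $u\in\R^{d-k-1}$ contains the vocabulary coordinates and $w=(a,z)\in\R^k\times\R$ is initially zero. The symbol $\|\cdot\|$ denotes the largest absolute value of an entry.

The network has three active parts. A \emph{seed} writes the fluctuation into $a$. A fast \emph{decision field} amplifies it to size $1/b$, where $b$ is polylogarithmic in $N$, and gives $z$ the sign of the label. A \emph{cascade} of heads at dyadic scales then carries $z$ to $\pm1$.

\subsection{Heads as neurons}

\begin{lemma}[Realization of a neuron]\label{lem:neuron}
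There are $C$ and $\delta_0\in(0,\frac12\min_iq^0_i)$, depending only on $d$ and $q^0$, with the following property. For all $\alpha,n\in\R^{k+1}$ and $c\in\R$ there is a head $\theta$ with
\[
|V|\le C|\alpha|,\qquad|Q|^2+|K|^2\le C(1+|n|+|c|),
\]
such that, whenever $\delta:=\max_j\|u_j-e_j\|+\|q-q^0\|\le\delta_0$,
\[
A\Big(x_i,\sum_jq_j\delta_{x_j},\theta\Big)=(0,\alpha)\big[\tanh(n\cdot w_i+c)+R_i\big],\qquad|R_i|\le C(1+|c|)\,\delta .
\]
\end{lemma}

\begin{proof}
Let $\iota(u)$ be the sum of the first $k$ coordinates of $u$. Let $\chi(u)$ be the first coordinate minus the sum of the next $k-1$. Put
\[
\chi_0=\tfrac12\log\frac{q_1^0}{1-q_1^0},\qquad\varphi(x)=n\cdot w+(c-\chi_0)\iota(u).
\]
Choose $Q,K$ of rank at most one and of equal norm with $\langle Qx,Kx'\rangle/\sqrt d=\varphi(x)\chi(u')$, and let $Vx'=(0,\alpha)\chi(u')$. The norm bounds follow.

We have $\chi(u_1)=1+O(\delta)$ and $\chi(u_j)=-1+O(\delta)$ for $j\ge2$. Write $\varphi_i=\varphi(x_i)$. The attention weight of token $1$, divided by the total weight of the other tokens, is $\exp\big(2(\varphi_i+\chi_0)+O(\delta(1+|\varphi_i|))\big)$. The weighted average of the $\chi(u_j)$ is therefore
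\[
\tanh\big(\varphi_i+\chi_0+O(\delta(1+|\varphi_i|))\big)+O(\delta).
\]
Since $\tanh'$ decays exponentially, this equals $\tanh(\varphi_i+\chi_0)+O(\delta)$ uniformly in $\varphi_i$, provided $\delta_0$ is small. Finally, $\varphi_i+\chi_0=n\cdot w_i+c+O((1+|c|)\delta)$.
\end{proof}

To place this neuron in a network \emph{with weight $\nu$}, we use $\lceil\nu H\rceil$ copies of the head and multiply their value matrices by $H/\lceil\nu H\rceil$. The contribution to the velocity is the one in the lemma. The contribution to the energy is at most
\begin{equation}\label{eq:cost}
C\Big[\frac{|\alpha|^2}\nu+\Big(\nu+\frac1H\Big)(1+|n|+|c|)\Big].
\end{equation}

\subsection{The decision field and the cascade}

Fix a nonempty compact set $\cK\subset\Xi$ of continuity points of $g$, and let $\one=(1,\dots,1)\in\R^k$. The sets $\{\xi+\one:\xi\in\cK,\ g(\xi)=\pm1\}$ are compact, disjoint, and contained in a hyperplane that avoids the origin. They have compact neighborhoods $U_\pm\subset\R^k\setminus\{0\}$ such that no ray from the origin meets both. Let $B=1+\max_{U_+\cup U_-}\|\zeta\|$. With scalar functions acting entrywise, define
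\[
\Gamma_\pm=\{\arsinh(t\zeta):\zeta\in U_\pm,\ 0\le t\le e\},\qquad
\Gamma'_\pm=\{\arsinh(t\zeta):\zeta\in U_\pm,\ 1\le t\le e\}.
\]
The compact set $\Gamma_\pm'$ is disjoint from $\Gamma_\mp\cup\{0\}$. A difference of two bump functions therefore gives a smooth $G^*$ that vanishes near $0$ and satisfies
\[
\pm G^*\ge0\ \text{ on }\Gamma_\pm,\qquad\pm G^*\ge4\ \text{ on }\Gamma_\pm' .
\]
Finite sums of $\tanh$ neurons are dense in $C^1$ on compact sets \cite[Thm.~4.1]{pinkus}, and constants are such sums. Hence there is a finite sum $G$ with
\begin{equation}\label{eq:G}
|G(a)-G^*(a)|\le\frac{\|a\|}{100B}\qquad\text{for }\|a\|\le eB .
\end{equation}
Next let
\[
\Psi(z)=2(1+\sup|G|)\,\big[\tanh(R(z-1))+\tanh(R(z+1))\big],
\]
with $R\ge1$ so large that $|\Psi(z)|\le|z|/4$ for $|z|\le\frac12$. The function $\Psi$ is odd and increasing, and
\begin{equation}\label{eq:latch}
\pm\big(G(a)+\Psi(z)\big)\ge1\qquad\text{for all }a\text{ whenever }\pm z\ge1 .
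\end{equation}
The decision field is $\mathsf f(a,z)=(\tanh a,\ G(a)+\Psi(z))$. It is a finite sum of neurons and does not depend on $N$ or $H$.

The cascade is
\[
\Phi_J(z)=c_*\sum_{j=0}^J2^{-3j/4}\tanh(2^jz),\qquad\Phi=\Phi_\infty .
\]
The function $\Phi$ is odd, increasing and bounded. Splitting the sum at $2^j\approx1/z$ shows that $\Phi(z)\asymp z^{3/4}$ on bounded subsets of $[0,\infty)$. We fix $c_*$ by requiring $\int_0^1dz/\Phi(z)=1$.

\subsection{The network}

Define
\[
M=\min\Big\{\Big(\frac H{\log^2N}\Big)^{1/4},\ \log N\Big\},\quad
\Lambda=M\log N,\quad b=M\Lambda^2,\quad v=\frac\Lambda b,\quad\sigma=\frac1{v\sqrt N},
\]
and $J=\lceil\log_2b\rceil$. The number $M$ is large exactly when both $N$ and $H/\log^2N$ are large. In this section and the next, $o(1)$ refers to $M\to\infty$. Directly from the definitions,
\begin{equation}\label{eq:small}
v,\qquad\frac{\log N}\Lambda,\qquad\frac{b^{1/4}}\Lambda,\qquad v\sqrt b,\qquad\frac bH,\qquad\sigma\log N\qquad\text{are all }o(1).
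\end{equation}
The network $\bth^*$ consists of the following heads.
\begin{enumerate}
\item \emph{Seed.} With weight $\frac18$, the head with $Q=K=0$ whose value matrix writes
$(u^1,\dots,u^k)+(N^{-1/2}\one-q^0)\iota(u)$
into the coordinates $a$. Here $u^l$ is the $l$th coordinate of $u$.
\item \emph{Decision.} Each neuron of $w\mapsto v\,\mathsf f(bw)$, with weight $v/\sqrt b$.
\item \emph{Cascade.} The $j$th neuron of $w\mapsto(0,\Phi_J(z))$, with weight $2^{-5j/4}/8$.
\item \emph{Reserve.} All remaining heads, with $Q=K=d^{1/4}I$ and $V=0$.
\end{enumerate}
The first three groups use at most $(0.35+o(1))H$ heads, so the reserve has at least $H/2$ heads for large $M$. By \eqref{eq:cost}, the decision field costs $O(v\sqrt b+b/H)=o(1)$, and the cascade costs at most $C\sum_j2^{-j/4}+Cb/H$. Thus, for large $M$,
\begin{equation}\label{eq:Estar}
\cE(\bth^*)\le E_*,\qquad\text{where $E_*$ depends only on $d$ and $q^0$.}
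\end{equation}

\begin{proposition}[Stable classification]\label{prop:robust}
For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for large $M$. Let $q=q^0+\xi/\sqrt N$ with $\xi\in\cK$, and let $\rho\in\Prob_3$ satisfy
\begin{equation}\label{eq:pert}
\|\cV_\rho(X,q)-\cV_{\bth^*}(X,q)\|\le\eta\big(\|X-X^0\|+N^{-1/2}\big)\qquad\text{for }\|X-X^0\|\le2 .
\end{equation}
Then the forward pass of $\rho$ satisfies $\|x_i(1)-e_i-g(\xi)e_d\|\le\varepsilon$ for all $i$.
\end{proposition}

\begin{proof}
Constants may depend on $\cK$ and $\mathsf f$, but not on $\eta$, $N$, $H$ or $\xi$. We take $\eta$ small and then $M$ large. We treat the case $g(\xi)=1$; the other case follows by changing the sign of $z$. We argue up to the first time at which $\|X-X^0\|=2$, and the estimates will show that this time is not reached.

Let $\zeta=\xi+\one$ and $W(t)=\max_{t'\le t}\max_i\|w_i(t')\|$. The network $\bth^*$ does not move $u$. Hence \eqref{eq:pert} gives
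\[
\|u_i-e_i\|\le2\eta(W+N^{-1/2}),
\]
and Lemma~\ref{lem:neuron} applies with $\delta=O(\eta W+N^{-1/2})$. The seed contributes $N^{-1/2}\zeta+O(\max_j\|u_j-e_j\|)$ to $\dot a_i$. The error of the decision heads is $O(v\delta)$. The error of the cascade is $O(\delta)$ and affects only $z$. Since $v\le\eta$ for large $M$, we obtain
\begin{equation}\label{eq:slow}
\begin{aligned}
\dot a_i&=v\tanh(ba_i)+N^{-1/2}\zeta+O(\eta W+\eta N^{-1/2}),\\
\dot z_i&=v\big[G(ba_i)+\Psi(bz_i)\big]+\Phi_J(z_i)+O(\eta W+N^{-1/2}).
\end{aligned}
\end{equation}

\smallskip\noindent{\bf Step 1: Amplification preserves the direction of $\zeta$.}
Use the time $\tau=\Lambda t$, and let a tilde denote multiplication of $a_i,z_i,W$ by $b$. Then \eqref{eq:slow} becomes
\begin{equation}\label{eq:fast}
\begin{aligned}
\tilde a_i'&=\tanh\tilde a_i+\sigma\zeta+O(\tilde W/\Lambda+\eta\sigma),\\
\tilde z_i'&=G(\tilde a_i)+\hat\Psi(\tilde z_i)+O(\tilde W/\Lambda+\sigma),
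\end{aligned}
\end{equation}
where $\hat\Psi(z)=\Psi(z)+\Phi_J(z/b)/v$ is odd and increasing. Since $|\Phi_J(z)|\le Cb^{1/4}|z|$, the second term of $\hat\Psi$ is $o(1)|z|$. So $|\hat\Psi(z)|\le C|z|$ everywhere, and $|\hat\Psi(z)|\le|z|/2$ for $|z|\le\frac12$.

Let $\tau_1=1+\log(1/\sigma)$. Then $\tau_1\to\infty$ and $\tau_1\le\log N$, so $\tau_1/\Lambda$ and $\sigma\tau_1$ are $o(1)$. We claim that
\begin{equation}\label{eq:growth}
\tilde W(\tau)\le C\sigma e^\tau\qquad\text{on }[0,\tau_1].
\end{equation}
By \eqref{eq:G} there is $r_0\in(0,\frac12]$ such that $|G(a)|\le\|a\|/2$ for $\|a\|\le r_0$. While $\tilde W\le r_0$, the right-hand sides of \eqref{eq:fast} are bounded by $(1+C/\Lambda)\tilde W+C\sigma$. Gr\"onwall's inequality gives $\tilde W\le C\sigma e^\tau$ until this bound reaches $r_0$. From then on only a bounded time remains before $\tau_1$, and the right-hand sides are bounded by $C\tilde W+C\sigma$. This proves \eqref{eq:growth}.

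Set $\zeta_i(\tau)=\sigma^{-1}e^{-\tau}\sinh\tilde a_i(\tau)\in\R^k$. By \eqref{eq:growth}, $\cosh\tilde a_i=1+O(\sigma e^\tau)$. Therefore, entrywise,
\[
\zeta_i'=\sigma^{-1}e^{-\tau}\cosh\tilde a_i\,\big(\tilde a_i'-\tanh\tilde a_i\big)
=e^{-\tau}\zeta+O(\eta e^{-\tau}+\sigma+1/\Lambda).
\]
Integration gives $\zeta_i(\tau)=(1-e^{-\tau})\zeta+O(\eta)+o(1)$ on $[0,\tau_1]$. In particular, $\|\tilde a_i\|\le B\sigma e^\tau\le eB$.

For $\tau\le\tau_1/2$ we have $\tilde a_i=o(1)$, so $G^*(\tilde a_i)=0$. For $\tau\ge\tau_1/2$ we have $\zeta_i\in U_+$. Thus $\tilde a_i\in\Gamma_+$, and $\tilde a_i\in\Gamma_+'$ once $\tau\ge\tau_1-1$. By \eqref{eq:G},
\begin{equation}\label{eq:Gsign}
G(\tilde a_i)\ge-\frac{\sigma e^\tau}{100}\ \text{ on }[0,\tau_1],\qquad G(\tilde a_i)\ge3\ \text{ on }[\tau_1-1,\tau_1].
\end{equation}

\smallskip\noindent{\bf Step 2: The decision.}
By \eqref{eq:fast}--\eqref{eq:Gsign}, there is a constant $C_2$ with
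\[
\tilde z_i'\ge\hat\Psi(\tilde z_i)-\frac{\sigma e^\tau}{50}-C_2\sigma\qquad\text{on }[0,\tau_1].
\]
The function $\underline z(\tau)=-\sigma e^\tau/20-2C_2\sigma(e^{\tau/2}-1)$ takes values in $[-\frac14,0)$ on this interval. It starts below $\tilde z_i$. At a point of contact we would have
\[
\tilde z_i'\ge-\Big(\frac1{40}+\frac1{50}\Big)\sigma e^\tau-C_2\sigma e^{\tau/2}>\underline z' .
\]
So there is no contact, and $\tilde z_i\ge-\frac14$. On $[\tau_1-1,\tau_1]$ it follows that $\tilde z_i'\ge3-\frac18-o(1)$, and hence $\tilde z_i(\tau_1)\ge2$. At depth $t_1=\tau_1/\Lambda=o(1)$ we therefore have
\[
z_i\ge2/b\quad\text{for all }i,\qquad W\le C/b .
\]

\smallskip\noindent{\bf Step 3: The cascade.}
From now on, measure $t$ from $t_1$. By \eqref{eq:small}, the quantities $N^{-1/2}$, $1/b$ and $\sup|\Phi-\Phi_J|\le Cb^{-3/4}$ are all $o(v)$. By \eqref{eq:slow}, the Lipschitz function $Y=W+v^{4/3}$ satisfies $\dot Y\le CY^{3/4}$ almost everywhere. Hence $W(t)\le o(v)+Ct^4$. Insert this in \eqref{eq:slow} and use \eqref{eq:latch}. As long as $z_i\ge1/b$,
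\begin{equation}\label{eq:sandwich}
\Phi(z_i)+\frac v2-C_3\eta t^4\le\dot z_i\le\Phi(z_i)+C_3v+C_3\eta t^4 .
\end{equation}

Define $Z$ by $\int_0^{Z(t)}dz/\Phi(z)=t$. Then $\dot Z=\Phi(Z)$, $Z(0)=0$, $Z(1)=1$, and $\Phi(Z(t))\ge ct^3$ on $[0,2]$. Choose $C_4$ with $C_4\Phi(Z(t/2))\ge2C_3t^4$ on $[0,1]$. With $\eta'=C_4\eta\le\frac12$, set
\[
Z_-(t)=Z((1-\eta')t),\qquad Z_+(t)=Z((1+\eta')t+\eta').
\]
These functions satisfy
\[
\dot Z_-\le\Phi(Z_-)-C_3\eta t^4,\qquad
\dot Z_+\ge\Phi(Z_+)+C_3\eta t^4+\tfrac12\eta'\Phi(Z(\eta')).
\]
While $z_i\ge\max\{Z_-,1/b\}$, the lower bound in \eqref{eq:sandwich} gives $\dot z_i>\dot Z_-\ge0$. So this inequality persists. For large $M$ we have $z_i(0)<Z_+(0)$ and $C_3v<\frac12\eta'\Phi(Z(\eta'))$, so $z_i$ cannot reach $Z_+$ either.

Thus $Z_-\le z_i\le Z_+$, and at the final depth $z_i=1+O(\eta)+o(1)$. Also $\|a_i\|+\|u_i-e_i\|=O(\eta)+o(1)$ throughout, by \eqref{eq:slow}. In particular $\|X-X^0\|<2$ at every depth, and the proposition follows.
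\end{proof}

\section{Gaussian Measure of the Successful Networks}\label{sec:volume}

Noisy training does not find a single network; it finds sets of networks with enough volume. Prescribing every weight to accuracy $N^{-1/2}$ would give volume $e^{-O(H\log N)}$, which is too small at fixed $\lambda$. The point of \eqref{eq:pert} is that only $dk$ numbers need such accuracy, namely the velocities at $(X^0,q^0)$. The reserve heads can adjust these.

\begin{proposition}[Entropic cost of success]\label{prop:volume}
For every $\varepsilon>0$ there are $\kappa_+$, $N_0$ and $C_*$ such that, for $N\ge N_0$ and $H\ge\kappa_+\log^2N$:
\begin{enumerate}[label=(\alph*)]
\item some network with $H$ heads has $\cE\le E_*$ and $\cL_N\le\varepsilon$;
\item $\gamma_H(\cL_N\le\varepsilon)\ge e^{-C_*H}$;
\item some $\rho$ supported in $\{|\theta|\le C_*\log N\}$ has $\cL_N(\rho)\le\varepsilon$ and $\KL(\rho)\le C_*$.
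\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:confine}, the outputs of all $\rho$ with energy at most $2E_*+2$ are uniformly bounded. The continuity points of $g$ form an open set of full measure. By the central limit theorem, we can therefore choose $\cK$ so that, for large $N$, the event $\xi\notin\cK$ contributes at most $\varepsilon/2$ to the risk of each such $\rho$. Let $\bth^*$ be the network built from this $\cK$.

\smallskip\noindent{\bf Step 1: A sufficient condition.}
For $0<\eta_1\le p^{-1/2}$, let $\mathcal Q_h(\eta_1)$ be the cube with center $\theta_h^*$ and half-side $\eta_1(1+|\theta_h^*|)^{-4}$. Call $\rho=\frac1H\sum_h\rho_h$ \emph{$\eta_1$-close} if each $\rho_h$ is a probability measure on $\mathcal Q_h(\eta_1)$. Such a $\rho$ has energy at most $2E_*+2$.

On the set $\|X-X^0\|\le2$, $\|q-q^0\|\le\delta_0$, differentiation of the softmax gives
\[
|\partial_\theta A|+|\partial_\theta\partial_{(X,q)}A|\le C(1+|\theta|)^4 .
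\]
Hence $\cR_\rho:=\cV_\rho-\cV_{\bth^*}$ has $C^1$ norm at most $C\eta_1$ there. Suppose in addition that
\begin{equation}\label{eq:center}
\|\cR_\rho(X^0,q^0)\|\le1/N .
\end{equation}
Then \eqref{eq:pert} holds for all $\xi\in\cK$ with any prescribed $\eta$, provided $\eta_1$ is small and $N$ is large. By Proposition~\ref{prop:robust}, we can fix $\eta_1$ such that, for large $M$, every $\eta_1$-close $\rho$ satisfying \eqref{eq:center} has $\cL_N(\rho)\le\varepsilon$. Taking $\rho=\bth^*$ proves (a).

\smallskip\noindent{\bf Step 2: Centering.}
For $S\in\R^{d\times k}$, let $\mathsf T_S$ be the translation that adds $S$ to the first $k$ columns of the value matrix of each reserve head. Regard $\cR_\rho(X^0,q^0)$ as a $d\times k$ matrix. Then
\[
\cR_{\mathsf T_S\rho}(X^0,q^0)=\cR_\rho(X^0,q^0)+S\,\mathsf Y_\rho .
\]
Here the $i$th column of $\mathsf Y_\rho\in\R^{k\times k}$ is the vector of attention weights of token $i$, integrated against $\frac1H\sum_{h\text{ in the reserve}}\rho_h$. Its entries are nonnegative and have sum at most one. For $\rho=\bth^*$,
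\[
(\mathsf Y_{\bth^*})_{ji}=\nu_{\rm res}\,\frac{q_j^0\,e^{\delta_{ij}}}{\sum_lq_l^0\,e^{\delta_{il}}},\qquad\nu_{\rm res}\in[\tfrac12,1].
\]
This matrix has a bounded inverse, because $(e^{\delta_{ij}})_{ij}=(e-1)I+\one\one^\top$ is invertible.

If $\rho$ is $\eta_2$-close, then $\mathsf Y_\rho=\mathsf Y_{\bth^*}+O(\eta_2)$. For small $\eta_2$, the matrix $S_\rho=-\cR_\rho(X^0,q^0)\mathsf Y_\rho^{-1}$ is therefore $O(\eta_2)$. The reserve heads have a fixed norm, so their cubes $\mathcal Q_h(\eta_1)$ have a fixed size. We can thus fix $\eta_2$, independently of $N$ and $H$, with the following property for large $M$. If $\rho$ is $\eta_2$-close and $|S-S_\rho|\le1/N$, then $|S|\le1$, and $\mathsf T_S\rho$ is $\eta_1$-close and satisfies \eqref{eq:center}.

\smallskip\noindent{\bf Step 3: Volume and entropy.}
Let $\mathcal Q=\prod_h\mathcal Q_h(\eta_2)$, and let $\mathcal G$ be the set of networks in $\prod_h\mathcal Q_h(\eta_1)$ with risk at most $\varepsilon$. By Steps 1 and 2, Fubini's theorem and translation invariance,
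\[
cN^{-dk}\operatorname{vol}\mathcal Q\le\int_{|S|\le1}\operatorname{vol}\{\bth\in\mathcal Q:\mathsf T_S\bth\in\mathcal G\}\,dS\le C\operatorname{vol}\mathcal G .
\]
Since $\frac1H\sum_h\log(1+|\theta_h^*|)\le\sqrt{E_*}$, we have
\begin{equation}\label{eq:vol}
-\frac1H\log\operatorname{vol}\mathcal Q\le p\big(\log(1/\eta_2)+4\sqrt{E_*}\big).
\end{equation}
The Gaussian density on $\mathcal G$ is at least $(2\pi)^{-pH/2}e^{-(E_*+1)H}$, and $\log N\le H$. This proves (b).

For (c), take $H=\lceil\kappa_+\log^2N\rceil$ and let $\rho_h$ be uniform on $\mathcal Q_h(\eta_2)$. The measure $\mathsf T_{S_\rho}\rho$ has risk at most $\varepsilon$ and is supported in the ball of radius $\sqrt{E_*H}+1$. By convexity, its relative entropy is at most the average of the relative entropies of its $H$ components. That average is bounded by \eqref{eq:vol} and the energy bound.
\end{proof}

\section{Bad Local Minima and Convergence of Training}\label{sec:training}

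\subsection{The free-energy barrier}

The next lemma shows that beating chance by $r\gg r_N$ requires relative entropy at least of order $\sqrt r$. For small $r$ this cost exceeds the gain, however small $\lambda$ is.

\begin{lemma}[Entropic cost of partial progress]\label{lem:barrier}
Under Assumption~\ref{ass:gen} there is $C_1$, independent of $N$ and $H$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $\rho\in\Prob_3$ and $\KL(\rho)\le1$, then $\cL_N(\rho)\ge\ell_N-C_1\big(r_N+\KL(\rho)^2\big)$;
\item for $\delta\in(0,1]$, with $\gamma_H$-probability at least $1-(2+\log_2N)e^{-\delta H}$,
\[
\cE(\bth)\le E_1\qquad\text{and}\qquad\cL_N(\bth)\ge\ell_N-C_1(r_N+\delta^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\cE(\rho)\le E_1$ and that
\begin{equation}\label{eq:modulus}
\Omega_\rho(\Delta)\le C\big(\Delta+\delta\sqrt\Delta\big)\qquad\text{for }\Delta\ge r_N .
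\end{equation}
The function $D$ of Lemma~\ref{lem:sampling} then satisfies $\frac d{dt}\sqrt D\le C(\sqrt D+\delta)$. So $D(1)\le C(r_N+\delta^2)$, and \eqref{eq:chance} gives the lower bound on the risk. It remains to verify these two conditions.

Let $\varphi_\Delta=\omega_\Delta/(4\sqrt\Delta)$. By $e^x\le1+xe^x$ and the two bounds in \eqref{eq:two},
\begin{equation}\label{eq:mgf}
\int e^{\varphi_\Delta}d\gamma\le1+\sqrt\Delta\int(|\theta|+|\theta|^3)\,e^{(1+|\theta|^2)/4}\,d\gamma\le e^{C\sqrt\Delta}.
\end{equation}

(a) Apply the inequality $\int\varphi\,d\rho\le\KL(\rho)+\log\int e^\varphi d\gamma$ to $|\theta|^2/4$ and to $\varphi_\Delta$. This gives $\cE(\rho)\le E_1$, and \eqref{eq:modulus} with $\delta=\KL(\rho)$.

(b) For each $\Delta$, Chernoff's bound and \eqref{eq:mgf} give $\Omega_\bth(\Delta)\le4\sqrt\Delta\,(\delta+C\sqrt\Delta)$ outside a set of probability $e^{-\delta H}$. Impose this for all $\Delta=2^{-j}\in[r_N,1]$; there are at most $1+\log_2N$ such values. Since $\Omega_\bth$ is nondecreasing, and constant on $[1,\infty)$, we obtain \eqref{eq:modulus}. The energy bound fails with probability at most $e^{-H}$.
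\end{proof}

For the rest of this section Assumption~\ref{ass:vocab} holds and $\varepsilon\in(0,\frac14)$. We take $\kappa_+$ and $C_*$ from Proposition~\ref{prop:volume} applied with $\varepsilon/2$, and set
\[
\lambda_0=\frac{\varepsilon}{2(C_*+1)}.
\]
The symbol $o(1)$ now refers to $N\to\infty$.

\subsection{Infinitely many heads}

\begin{theorem}[Bad local minimizer]\label{thm:trap}
Let $\lambda\le\lambda_0$ and let $N$ be large. Let $\Theta$ be either $\R^p$ or a closed centered ball of radius at least $C_*\log N$, and let $\gamma_\Theta=\gamma(\cdot\,|\Theta)$. Consider $\cF_N$ on the measures in $\Prob_3$ that are supported in $\Theta$.
\begin{enumerate}[label=(\alph*)]
\item $\inf\cF_N\le\varepsilon$.
\item Let $(\rho_s)_{s\ge0}$ be a curve with $\rho_0=\gamma_\Theta$, along which $\cL_N$ is continuous and $\cF_N(\rho_s)\le\cF_N(\rho_0)$. Then $\cL_N(\rho_s)\ge\frac12-\varepsilon$ for all $s$.
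\item If $\Theta$ is a ball, then $\cF_N$ has a $\Wass_2$-local minimizer with risk at least $\frac12-\varepsilon$.
\end{enumerate}
\end{theorem}

Part (b) covers every solution of the mean-field Langevin equation with continuous risk and nonincreasing free energy. No global Lipschitz hypothesis on the drift is needed.

\begin{proof}
Part (a) follows from Proposition~\ref{prop:volume}(c), since $\varepsilon/2+\lambda C_*\le\varepsilon$.

The measure $\gamma_\Theta$ is invariant under $V\mapsto-V$, so its velocity field vanishes. Therefore $\cL_N(\gamma_\Theta)=\frac12+\frac12\E|q-q^0|^2$. Also $\KL(\gamma_\Theta)=-\log\gamma(\Theta)=o(1)$. Thus $\cF_N(\gamma_\Theta)=\frac12+o(1)$, uniformly in $\Theta$.

Let $\delta=\min\{1,\lambda/(2C_1)\}$ and $\mathcal B=\{\KL\le\delta\}$. By Lemma~\ref{lem:barrier}(a),
\[
\cF_N\ge\tfrac12-o(1)+\tfrac\lambda2\KL\qquad\text{on }\mathcal B .
\]
Using the lemma once more, we conclude that
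\begin{equation}\label{eq:well}
\rho\in\mathcal B,\quad\cF_N(\rho)\le\cF_N(\gamma_\Theta)\qquad\Longrightarrow\qquad
\KL(\rho)=o(1),\quad\cL_N(\rho)\ge\tfrac12-o(1).
\end{equation}

(b) Let $r=\min\{\varepsilon,\lambda\delta/2\}$. If the claim fails, then $\cL_N(\rho_s)=\frac12-r$ for some $s$. At that time $\lambda\KL(\rho_s)\le r+o(1)$, so $\rho_s\in\mathcal B$. This contradicts \eqref{eq:well}.

(c) On a compact $\Theta$, the fields $\cV_\rho$ are locally Lipschitz uniformly in $\rho$, and they converge locally uniformly when $\rho$ converges weakly. So $\cL_N$ is continuous for $\Wass_2$. Since $\KL$ is lower semicontinuous, $\mathcal B$ is compact and $\cF_N$ has a minimizer $\rho^\flat$ on $\mathcal B$. As $\gamma_\Theta\in\mathcal B$, \eqref{eq:well} gives $\KL(\rho^\flat)\le\delta/2$ and $\cL_N(\rho^\flat)\ge\frac12-\varepsilon$.

Consider the open neighborhood $\{\cL_N>\cL_N(\rho^\flat)-\lambda\delta/2\}$ of $\rho^\flat$. If $\rho$ lies in it and in $\mathcal B$, then $\cF_N(\rho)\ge\cF_N(\rho^\flat)$ by definition. If $\rho$ lies in it but not in $\mathcal B$, then $\cF_N(\rho)>\cL_N(\rho^\flat)+\lambda\delta/2\ge\cF_N(\rho^\flat)$.
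\end{proof}

\subsection{Finitely many heads}

\begin{theorem}[Exponentially long plateau]\label{thm:plateau}
For every $\lambda>0$ there is $c>0$ such that, uniformly in $H\ge\log N$,
\[
\PP\big(\cL_N(\bth_s)\ge\tfrac12-\varepsilon\text{ for all }s\le e^{cH}\big)\longrightarrow1\qquad\text{as }N\to\infty .
\]
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1]$ so small that $r=2C_1\delta^2$ satisfies $2r\le\varepsilon$ and $4r/\lambda\le\delta/4$. Set
\[
\mathcal S=\{\cE\le E_1,\ \cL_N\ge\tfrac12-r\},\qquad\mathcal A=\{\cL_N\le\tfrac12+r\}.
\]
By Lemma~\ref{lem:barrier}(b), $\gamma_H(\mathcal S^c)\le e^{-3\delta H/4}$ for large $N$.

\smallskip\noindent{\bf Step 1: The initialization.}
Under $\gamma_H$, the matrix $\cV_\bth(X^0,q^0)$ is an average of $H$ independent centered terms of finite variance. So, with probability tending to one,
\[
\cE\le E_1,\qquad\frac1H\sum_h|\theta_h|^3\le C,\qquad\|\cV_\bth(X^0,q^0)\|\le H^{-1/4}.
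\]
On this event, Gr\"onwall's inequality gives $\|X(1)-X^0\|\le C(H^{-1/4}+\|q-q^0\|)$ for $\|q-q^0\|\le\delta_0$. Since the outputs are bounded, the risk is $\frac12+o(1)$. Hence $\gamma_H(\mathcal A)\to1$.

\smallskip\noindent{\bf Step 2: A modified diffusion.}
Take a smooth nondecreasing $\psi$ with bounded derivative, such that $\psi\ge\frac12-3r$ and $\psi(l)=l$ for $l\ge\frac12-2r$. Let $\tilde\bth_s$ solve \eqref{eq:langevin} with $\psi(\cL_N)$ in place of $\cL_N$, with the same noise and initial value. The two processes agree until the risk falls to $\frac12-2r$.

The invariant measure $\tilde\pi=e^{-H(\psi(\cL_N)-1/2)/\lambda}\gamma_H$ satisfies
\[
\one_{\mathcal A}\gamma_H\le e^{rH/\lambda}\tilde\pi,\qquad\tilde\pi\le e^{3rH/\lambda}\gamma_H .
\]
Consequently, for each $s$,
\[
\PP\big(\bth_0\in\mathcal A,\ \tilde\bth_s\notin\mathcal S\big)\le e^{4rH/\lambda}\gamma_H(\mathcal S^c)\le e^{-\delta H/2}.
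\]
Let $\tau=e^{-\delta H/8}$. By a union bound, with probability tending to one, $\tilde\bth_s\in\mathcal S$ at all multiples of $\tau$ in $[0,1/\tau]$.

\smallskip\noindent{\bf Step 3: Between the grid times.}
On the ball $\{\cE\le E_1+1\}$, the velocity field is $C\sqrt H$-Lipschitz in the tokens within the range \eqref{eq:confine}, and its derivative in $\bth$ is bounded by a polynomial in $H$. By Gr\"onwall's inequality, both $|\nabla\cL_N|$ and the drift of $\tilde\bth$ are at most $e^{C\sqrt H}$ on this ball.

The probability that $\mathsf B$ oscillates by more than $\tau^{1/4}$ on some grid interval in $[0,1/\tau]$ is at most $CH\tau^{-2}\exp(-\tau^{-1/2}/(CH))$, which tends to zero. Otherwise $\tilde\bth$ moves by at most $e^{C\sqrt H}\tau+\sqrt{2\lambda}\,\tau^{1/4}$ on each interval. This is exponentially small in $H$. So the process does not leave the ball, and its risk changes by less than $r$ on each interval.

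Thus $\cL_N(\tilde\bth_s)>\frac12-2r$ on $[0,1/\tau]$, and $\bth=\tilde\bth$ there. Take $c=\delta/8$.
\end{proof}

\begin{theorem}[Global convergence in exponential time]\label{thm:conv}
For every $\lambda\le\lambda_0$ there is $C$ such that, for large $N$, all $H\ge\kappa_+\log^2N$ and all $s\ge e^{CH}$,
\[
\PP\big(\cL_N(\bth_s)>\varepsilon\big)\le3e^{-H}.
\]
\end{theorem}

\begin{proof}
Let $\pi=\mathcal Z^{-1}e^{-H\cL_N/\lambda}\gamma_H$ be the invariant probability measure. Proposition~\ref{prop:volume}(b) gives $1\ge\mathcal Z\ge e^{-(\varepsilon/(2\lambda)+C_*)H}$. Hence
\begin{equation}\label{eq:gibbs}
\pi(\cL_N>\varepsilon)\le e^{-(\varepsilon/(2\lambda)-C_*)H}\le e^{-H}.
\end{equation}

Restrict the process to the event $\cE(\bth_0)\le E_1$, whose complement has probability at most $e^{-H}$. Let $f_s$ be the density, with respect to $\pi$, of the resulting subprobability law of $\bth_s$. The risk is bounded on $\{\cE\le E_1\}$, so $f_0\le e^{C_0H}$ with $C_0$ independent of $N$ and $H$. By symmetry of the diffusion, $f_s$ is the image of $f_0$ under its semigroup. Therefore
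\[
0\le f_s\le e^{C_0H},\qquad\frac d{ds}\Var_\pi f_s=-2\lambda\int|\nabla f_s|^2d\pi\quad(s>0).
\]

By \eqref{eq:tail} and the lower bound on $\mathcal Z$, there is $E$ independent of $N$ and $H$ such that the ball $\mathcal D=\{\cE\le E\}$ satisfies $\pi(\mathcal D^c)\le e^{-(2C_0+3)H}$. A standard Gaussian conditioned on a convex set satisfies the Poincar\'e inequality with constant one \cite[Ch.~4]{bgl}. On $\mathcal D$, the density $d\pi/d\gamma_H$ varies by a factor at most $e^{C'H}$. Let $\bar f_s$ be the $\gamma_H$-average of $f_s$ over $\mathcal D$. Splitting the integral between $\mathcal D$ and its complement, we get
\[
\Var_\pi f_s\le\int(f_s-\bar f_s)^2d\pi\le e^{C'H}\int|\nabla f_s|^2d\pi+e^{-3H}.
\]
It follows that
\[
\Var_\pi f_s\le e^{-3H}+e^{2C_0H}\exp\big(-2\lambda e^{-C'H}s\big).
\]
This is at most $e^{-2H}$ for $s\ge e^{CH}$, if $C$ is large enough. Finally, $\int f_s\,d\pi\le1$, so the Cauchy--Schwarz inequality and \eqref{eq:gibbs} give
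\[
\PP(\cL_N(\bth_s)>\varepsilon)\le e^{-H}+\pi(\cL_N>\varepsilon)+\sqrt{\Var_\pi f_s}\le3e^{-H}.\qedhere
\]
\end{proof}

\section{The Joint Limit in Tokens and Heads}\label{sec:joint}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:sub}(b), \eqref{eq:chance} and $\ell_N\to\frac12$. Part (ii) is Theorem~\ref{thm:plateau}, since $\kappa_-\log^2N\ge\log N$ for large $N$. Part (iii) is Theorem~\ref{thm:conv}, and part (iv) is Theorem~\ref{thm:trap}.
\end{proof}

Parts (i)--(iii) immediately determine the order of the logarithm of the learning time.

\begin{corollary}[Learning time]
In the setting of Theorem~\ref{thm:main}, let
\[
s^*(N,H)=\inf\big\{s:\PP(\cL_N(\bth_s)\le\varepsilon)\ge\tfrac12\big\}.
\]
Then $s^*=\infty$ for $H\le\kappa_-\log^2N$, and $e^{cH}\le s^*\le e^{CH}$ for $H\ge\kappa_+\log^2N$. Moreover,
\[
\log\,\inf_Hs^*(N,H)\asymp\log^2N .
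\]
\end{corollary}

The same threshold is present in the optimization problem itself, without noise or dynamics.

\begin{corollary}[Non-commuting limits]\label{cor:limits}
Let Assumption~\ref{ass:vocab} hold, let $0<\lambda<1/E_*$, and let $J_{N,H}$ be the minimum of $\cL_N+\frac\lambda2\cE$ over networks with $H$ heads. Let $N\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $H/\log^2N\to0$, then $J_{N,H}\to\frac12$.
\item If $H/\log^2N\to\infty$, then $\limsup J_{N,H}\le\lambda E_*/2<\frac12$. Moreover, for every weak limit point $\rho$ of optimal networks, equation \eqref{eq:forward} has two solutions starting from $\mu_0$ with different outputs. Such a $\rho$ has finite second moment and infinite third moment.
\end{enumerate}
\end{corollary}

\begin{proof}
The zero network gives $J_{N,H}\le\frac12+o(1)$, so optimal networks have bounded energy. Part (a) now follows from Theorem~\ref{thm:sub}(a) and \eqref{eq:chance}. The bound in (b) follows from Proposition~\ref{prop:volume}(a), because $E_*$ does not depend on $\varepsilon$.

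Let optimal networks converge weakly to $\rho$. Then $\cE(\rho)<\infty$. The function $A$ is continuous and grows at most linearly in $\theta$, so by uniform integrability their velocity fields converge to $\cV_\rho$, locally uniformly in $(X,q)$. By the Arzel\`a--Ascoli theorem, their forward trajectories with $q\to q^0$ subconverge to solutions of $\dot X=\cV_\rho(X,q^0)$, $X(0)=X^0$. Each of these yields a solution of \eqref{eq:forward}.

If all these solutions had the same output, the outputs of the optimal networks would converge in probability to a constant. Their risks would then be at least $\frac12-o(1)$, a contradiction. Finally, $\rho\notin\Prob_3$, since the characteristic equation is uniquely solvable for $\rho\in\Prob_3$.
\end{proof}

\section{Discussion, Open Problems and Conclusion}

\paragraph{Scope of the results.} Theorem~\ref{thm:sub} and Lemma~\ref{lem:barrier} hold for general token distributions. The results above the threshold are proved for a finite vocabulary with spare embedding coordinates, which suffices to show that the order $\log^2N$ in Theorem~\ref{thm:sub} cannot be improved. The bad local minimizer is one of the regularized objective that training descends. It exists for every small $\lambda>0$ once $N$ is large in terms of $\lambda$. We make no claim about $\lambda=0$.

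\paragraph{The critical window.} We have not determined the long-time behavior for $\kappa_-<H/\log^2N<\kappa_+$, nor the constant in the exponent of the learning time. Both appear to require solving an optimal control problem for the cheapest amplifier.

\paragraph{Other data and architectures.} For a continuous token distribution, the centering condition \eqref{eq:center} involves infinitely many constraints, and we do not know whether the threshold for noisy training is still $\log^2N$. A separate output matrix in each head would turn the third moment into a fourth, which suggests a threshold of order $\log N$. We have not proved this. It is also open how fast these labels can be learned if $\lambda$ decreases with $N$.

\paragraph{Conclusion.} At fixed weight decay, the token mean-field equation describes a trained deep transformer at all training times as long as the number of heads is a small multiple of $\log^2N$ or less. With more heads, the best networks can lie outside that description. A finite network reaches them after a time exponential in $H$. With infinitely many heads they are never reached, so the global convergence known for one layer does not extend to the deep model.

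\end{document}
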